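# When Is Reversible Noise a Discount? Time Costs, Action-Dependent Discounts, and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Sticky noise and reset noise in a Markov Decision Process (MDP) can be traded exactly for a smaller discount factor. For general reversible noise, the known trade leaves an error that persists however slowly the reward changes. We ask whether that error can be removed at a fixed noise level. Consider a reversible deterministic environment with $n$ states, in which the horizon and the length scale of the reward are at least $L$. We show that every local noise model acts as a deterministic travel time, up to error $O((\log n/L)^{1/3})$, and that this rate is optimal. We then show that the travel times can be charged to individual moves. If $n$ is polynomial in $L$, the noisy MDP agrees, with vanishing error, with the clean MDP under one action-dependent discount that serves all such rewards. Finally, we characterize when a constant discount suffices and compute it for two grid environments.

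## 1. Introduction

Chen et al. (2026) prove that sticky noise and reset noise are exactly equivalent to lowering the discount factor. For reversible noise and slowly changing rewards, they analyze an agent that undoes each perturbation as it occurs. From this they draw a general principle with two steps: noise costs time, and lost time acts as extra discounting.

Their guarantee leaves open how accurate the principle is. With values normalized to $[0,1]$ and noise probability $\epsilon$, the loss bound in their Theorem 6.1 contains the term $2\epsilon(1-2\epsilon)^{(1-2\epsilon)/2\epsilon}$. This is about $0.22$ at the effective noise level of their hallway experiment. It does not shrink as the horizon grows or the reward becomes smoother, and it is of first order in $\epsilon$, like the effect being explained.

We therefore ask: **at a fixed noise level, can the clean MDP be discounted so that it reproduces the noisy MDP, with vanishing error, for all slowly changing rewards at once?**

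It can, provided that the discount may depend on the action and the state space is not too large. Neither proviso can be dropped. Table 1 lists the results.

*Table 1.* **Noise-free descriptions of reversible noise.** Here $T$ is the optimal expected travel time under noise and $d$ is the clean distance.

| Noise-free model | Effective discount | Error |
|---|---|---|
| Jumps between waypoints | $\gamma^r$ per jump with $T\le r$ | $O((\log n/L)^{1/3})$ |
| Clean MDP, action-dependent discount | $\gamma^{w(x,y)}$ for the move $x\to y$ | $O(pL^{-c/p})$ when $n\le L^p$ |
| Clean MDP, constant discount | $\gamma^\kappa$ | For $\log n=o(L)$, vanishes exactly when $T\approx\kappa d$ at scale $L$ |
| Any of these | Any | $\Omega((\log n/L)^{1/3})$ in the worst case |

Section 4 proves the first step of the principle, and Section 5 proves the second. The second step is the harder one, because the obvious rule of charging each move its own expected duration already fails on an open grid. Section 6 treats constant discounts, Section 7 gives the lower bound, and Section 8 works out examples.

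## 2. Related Work

**Discount factor and noise.** The closest result is Theorem 6.1 of Chen et al. (2026). It allows stochastic clean dynamics and does not depend on $n$. We assume deterministic, reversible clean dynamics, as in their grid experiments, and obtain errors that vanish. Jiang et al. (2016) bound the loss from lowering the discount within a fixed MDP. Transition-dependent discounts are studied as a modeling tool by White (2017) and Pitis (2019).

**Deterministic abstractions.** The idea of hiding noise inside navigation macros and planning over them deterministically appears in Lane & Kaelbling (2002), who give conditions for it to work in a package delivery problem. Optimal goal-reaching costs are known to form a quasimetric (Wang et al., 2023). We compare waypoint plans with all feedback policies, uniformly over slowly changing rewards, and find the optimal rate. Homogenization of viscous Hamilton–Jacobi equations also yields deterministic limits (Lions & Souganidis, 2005), but relies on a stationary medium.

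**Reweighting graphs.** Nguyen et al. (2025) show that a quasi-isometry to a graph of bounded path-width can be made additive by changing edge lengths. Davies et al. (2025) show that this fails for general graphs. Our Theorem 5.3 gives a near-additive reweighting on every graph, for travel times that may be asymmetric. Its hierarchy of hubs is adapted from near-additive spanners (Elkin & Peleg, 2004; Thorup & Zwick, 2006). We also borrow an observation used for directed distance preservers (Bodwin, 2017): among three paths through two places, two visit them in the same order.

## 3. Preliminaries and Notation

The clean environment is a connected undirected graph on $S$, with $|S|=n\ge2$ and graph distance $d$. An action moves to a neighbor or stays in place. For $\epsilon\in(0,\frac12)$, the noisy dynamics are
$$P_{\rm noisy}=(1-\epsilon)P+\epsilon P',$$
where $P'(\cdot\mid x,a)$ is an arbitrary distribution on $x$ and its neighbors. This noise is reversible in the sense of Chen et al. It may be biased and may depend on both state and action. The constants $c,C$ and those in $O(\cdot)$ depend only on $\epsilon$.

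For $L\ge2$, a reward $R:S\to[0,1]$ and a discount $\gamma\in(0,1)$ form an **$L$-slow task** if $1-\gamma\le1/L$ and $|R(x)-R(y)|\le1/L$ on every edge.

Let $T(x,y)$ be the least expected time to reach $y$ from $x$ under noise, attained by a stationary policy $\pi_y$. It satisfies the triangle inequality. Moving toward $y$ lowers the expected distance by at least $1-2\epsilon$, so
$$d\le T\le\tau d,\qquad \tau=1/(1-2\epsilon).$$
For every action, $T(x,y)\le1+\mathbb E\,T(X_1,y)$. Equality holds under $\pi_y$ when $x\ne y$.

We use three normalized value functions.

- $v$ is $1-\gamma$ times the optimal value of the noisy MDP.
- $v^\psi$ is $1-\gamma$ times the noisy value of the **waypoint policy** of a map $\psi:S\to S$. Started at $x$, this policy visits $\psi(x),\psi(\psi(x)),\dots$ in turn, using the policies $\pi_y$. If $\psi(x)=x$, one leg consists of playing "stay" once and then returning to $x$. Note that $v^\psi\le v$.
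- $v_w$ is the optimal value of the clean MDP with an **action-dependent discount**. Given positive weights $w$ on directed edges, and $w(x,x)=1$, it solves
$$v_w(x)=\max_{y:\,d(x,y)\le1}\big\{(1-\gamma^{w(x,y)})R(x)+\gamma^{w(x,y)}v_w(y)\big\}.$$

Write $d_w$ for the directed shortest-path distance under $w$. If every edge has weight $\kappa$, we write $v_\kappa$. This is the normalized optimal value of the clean MDP with discount $\gamma^\kappa$.

## 4. Noise as a Time Cost

Consider the deterministic problem in which the agent may jump to any state within expected travel time $r$:
$$u_r(x)=(1-\gamma^r)R(x)+\gamma^r\max_{y:\,T(x,y)\le r}u_r(y).$$

**Theorem 4.1** (Time Cost). *Let $r=(L^2\log n)^{1/3}$, and let $\psi(x)$ attain the maximum above. For every $L$-slow task,*
$$\|v-u_r\|_\infty+\|v-v^\psi\|_\infty=O\big((\log n/L)^{1/3}\big).$$

When $\log n=o(L)$, a near-optimal policy is thus a list of places fixed in advance. Feedback is needed only for navigation, which does not depend on the reward.

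The main concern is that a feedback policy might exploit favorable noise. The next lemma shows that the places an agent reaches by luck can be reached almost as quickly on purpose. Both proofs are in Appendix A.1.

**Lemma 4.2.** *Under any policy started at $x$, for $t\ge1$ and $z\ge0$,*
$$\Pr\big[T(x,X_t)\ge t+z\big]\le n\exp\big(-z^2/(2\tau^2t)\big).$$

## 5. Noise as an Action-Dependent Discount

The model $u_r$ has different actions from the clean MDP. Our main result keeps the clean states, actions and transitions, and changes only the discounting.

**Theorem 5.1** (Action-Dependent Discount). *Suppose $n\le L^p$ with $p\ge1$. There are weights $w$, independent of $R$ and $\gamma$, such that every $L$-slow task satisfies*
$$\|v-v_w\|_\infty+\|v-v^\psi\|_\infty=O\big(p\,L^{-1/(1040p)}\big),$$
*where the waypoints $\psi$ are taken along an optimal clean trajectory for $v_w$.*

The error vanishes for polynomial $n$, and more generally when $\log n\le(\log L)^{2-\eta}$ for a fixed $\eta>0$. We have not optimized the exponent. Individual weights may be below one. However, Theorem 5.3 gives $d_w\ge d-\beta$, so long trips are discounted at least as heavily as before, up to a lower-order term.

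### 5.1. Proof Outline for Theorem 5.1

We combine two statements. The first reduces the problem to matching distances, and the second matches them.

**Lemma 5.2.** *Let $C\log n\le r\le cL$ and $1\le\beta\le r/4$. Suppose that $w\le\beta$, and that $|d_w-T|\le\beta$ on all pairs with $\min(d_w,T)\le r$. For an $L$-slow task, let $\psi(x)$ be the state at which an optimal clean trajectory from $x$ first accumulates weight at least $r-2\beta$. Then*
$$\|v-v_w\|_\infty+\|v-v^\psi\|_\infty=O\Big(\frac\beta r+\frac rL+\sqrt{\frac{\log n}r}\Big).$$

**Theorem 5.3** (Reweighting). *For every $\delta\in(0,1)$ and integer $k\ge1$, there are weights $0<w\le\beta$ with*
$$T-\beta\le d_w\le(1+\delta)T+\beta,\qquad\text{where }\ \beta=(n^{2/k}\log n)^{26}(Ck/\delta)^{k+51}.$$

The difficulty is that a planner can combine fragments of several cheap routes into a route that the noisy agent cannot follow cheaply. The construction in Appendix A.2 prevents this in four stages.

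1. **Tracks.** Typical trajectories of $\pi_y$ give paths along which $T$ is almost additive.
2. **Sparsity.** A hierarchy of hubs selects enough tracks to serve all long trips, with few tracks near any one place.
3. **Pruning.** Tracks that pass two distant places in the same order are merged. Three tracks then meet only rarely, and those meetings are cut out.
4. **Pricing.** Where two tracks meet, they share short segments. Each segment is priced by $T$, and entering it in the middle incurs a toll.

## 6. Noise as a Constant Discount

For $\kappa\in[1,\tau]$, define
$$\mathrm{Err}(\kappa)=\sup_{L\text{-slow tasks}}\|v-v_\kappa\|_\infty,\qquad \Delta(\kappa)=\frac1L\max_{d(x,y)\le L}|T(x,y)-\kappa d(x,y)|.$$

**Theorem 6.1** (Constant Discount).
$$\mathrm{Err}(\kappa)=O\big(\Delta(\kappa)^{1/2}+(\log n/L)^{1/3}\big),\qquad \Delta(\kappa)=O\big(\mathrm{Err}(\kappa)^{1/2}+L^{-1/3}\big).$$

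So when $\log n=o(L)$, noise is asymptotically an ordinary discount exactly when it slows all long trips by a common factor. The proof is in Appendix A.3.

The discount $\gamma'$ of Chen et al. satisfies $(1-\gamma')/(1-\gamma)\to\tau$ as $\gamma\to1$. It therefore corresponds to the largest possible slowdown, $\kappa=\tau$.

## 7. Limits of Noise-Free Models

By a *noise-free model* we mean either the clean MDP with arbitrary weights $w$, or any deterministic MDP on $S$ with discount at most $\gamma$. The second class includes $u_r$. The model may depend on the noise but is chosen before the reward.

**Theorem 7.1** (Lower Bound). *Let $L\ge C$ and $k$ be integers with $C\log L\le k\le cL$, and let $\gamma=1-1/L$. There is a noisy environment with $\log n=\Theta(k)$ in which every noise-free model has normalized value error at least $c(k/L)^{1/3}$ on some $L$-slow task with discount $\gamma$.*

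Thus the rate in Theorem 4.1 is optimal throughout this range. Taking $k$ proportional to $L$ shows that Theorem 5.1 needs a restriction on $n$.

In the construction, an agent that accepts whichever branch the noise offers moves at full speed, while an agent that insists on one branch is delayed. A deterministic model cannot offer the speed without also offering the choice. The proof is in Appendix A.4.

## 8. Grid Environments

We now take the uniform noise used in the experiments of Chen et al. With probability $\epsilon$, the agent moves in a uniformly random cardinal direction. A move into a wall leaves it in place.

**Proposition 8.1.** *In each of the following environments, $\mathrm{Err}(\kappa)=O((\log n/L)^{1/3})$.*

1. *A square grid with periodic boundary, with $\kappa=\dfrac1{1-\epsilon}$.*
2. *A hallway with a one-cell alcove on one side of every second cell, with $\kappa=\dfrac{8-5\epsilon}{(8-6\epsilon)(1-\epsilon)}$.*

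The proof is in Appendix A.3. At $\epsilon=0.3$ the hallway has $\kappa\approx1.50$. The formula of Chen et al., at their effective noise probability $0.225$, gives $\kappa\approx1.82$ as $\gamma\to1$. By Theorem 6.1, the latter choice has nonvanishing error on long hallways. If only half of a long hallway has alcoves, the two halves have different slowdowns and no constant discount works.

The periodic grid also shows why one cannot take $w(x,y)=T(x,y)$. By symmetry these weights have a common value $T_1$. From a neighbor of the target, noise leads to distance two with probability $3\epsilon/4$, so $T_1\ge1+\frac{3\epsilon}4(1+T_1)$. Hence
$$T_1\ge\frac{4+3\epsilon}{4-3\epsilon}>\frac1{1-\epsilon}.$$
These weights charge for correcting perturbations that would have cancelled on their own.

## 9. Conclusion

In reversible environments with slowly changing rewards, noise is a time cost up to an error whose worst-case order is $(\log n/L)^{1/3}$. In environments of polynomial size it is also an action-dependent discount. It is a constant discount exactly when the slowdown is uniform.

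The constants in Theorem 5.1 are too large for direct practical use. We also do not know whether action-dependent discounts suffice on the whole range $\log n=o(L)$.

## A. Proofs

All values lie in $[0,1]$, so when proving an error bound we may assume that the bound is below a small constant. Convexity of $t\mapsto\gamma^t$ gives
$$|\gamma^t-\gamma^r|\le\frac{|t-r|}r(1-\gamma^r)\qquad(t\ge0,\ r>0).\tag{1}$$

### A.1. Time Costs

**Proof of Lemma 4.2.** Fix $y$. The process $T(X_i,y)+i$ is a submartingale with increments in $[1-\tau,1+\tau]$. By the Azuma–Hoeffding inequality,
$$\Pr\big[T(X_t,y)+t\le T(x,y)-z\big]\le\exp\big(-z^2/(2\tau^2t)\big).\tag{2}$$
If $T(x,y)\ge t+z$, this bounds $\Pr[X_t=y]$. Sum over such $y$. $\square$

**Lemma A.1.** *Let $C\log n\le r\le cL$, $e\ge0$ and $f:S\to[0,1]$, and fix an $L$-slow task.*

*(a) If $f(x)\ge(1-\gamma^r)(R(x)-e)+\gamma^rf(y)$ whenever $T(x,y)\le r$, then*
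$$v\le f+e+O\big(r/L+\sqrt{\log n/r}\big).$$

*(b) Suppose that every $x$ satisfies $T(x,\psi(x))\le r$, $f(x)\le f(\psi(x))$, and $f(x)\le(1-\gamma^r)(R(x)+e)+\gamma^rf(\psi(x))$. Then $v^\psi\ge f-e-O(r/L)$.*

*Proof.* We may assume $e\le1$.

(a) The hypothesis gives $f(y)\le f(x)+2(1-\gamma^r)$ when $T(x,y)\le r$. Applying this $O(1)$ times along a shortest path gives $f(y)\le f(x)+O(1-\gamma^r)$ when $d(x,y)\le r$.

Let $x$ maximize $v-f$, with maximum $m$. Put $F=\max_{T(x,y)\le r}f(y)$ and $t=\lfloor r-2\tau\sqrt{r\log n}\rfloor\ge r/2$. Run an optimal noisy policy from $x$. The event $T(x,X_t)>r$ has probability at most $1/n$ by Lemma 4.2, and is impossible if $r\ge\tau n$. Its probability is therefore at most $\tau/r$. Hence
$$v(x)\le(1-\gamma^t)\big(R(x)+r/L\big)+\gamma^t(F+m)+O\big((1-\gamma^r)/r\big).$$
By the hypothesis and (1),
$$f(x)\ge(1-\gamma^t)(R(x)-e)+\gamma^tF-2\tfrac{r-t}r(1-\gamma^r).$$
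Subtract, use $1-\gamma^r\le2(1-\gamma^t)$, and divide by $1-\gamma^t$.

(b) Let $\theta\ge1$ be the duration of the leg from $x$ to $y=\psi(x)$. If $y\ne x$, then $T(X_{i\wedge\theta},y)+i\wedge\theta$ is a martingale with final value $\theta$ and conditional increment variances at most $\tau^2$. So $\mathrm{Var}\,\theta\le\tau^2\mathbb E\theta$. If $y=x$, the same argument after the first step gives $\mathbb E\theta^2=O(1)$. In both cases $\mathbb E\theta\le r$ and $\mathbb E\theta^2=O(r)\,\mathbb E\theta$.

Put $g=\mathbb E\gamma^\theta$. Since $r\le cL$,
$$1-g\ge(1-\gamma)\mathbb E\theta-\tfrac12(1-\gamma)^2\mathbb E\theta^2\ge\tfrac12(1-\gamma)\mathbb E\theta.$$
Using $R(X_i)\ge R(x)-i/L$, we get
$$v^\psi(x)\ge(1-g)R(x)-\frac{(1-\gamma)\mathbb E\theta^2}L+gv^\psi(y)\ge(1-g)\big(R(x)-O(r/L)\big)+gv^\psi(y).$$
Jensen's inequality gives $g\in[\gamma^r,1]$. A convex combination of the two hypotheses on $f$ then gives $f(x)\le(1-g)(R(x)+e)+gf(y)$. Subtract at a maximizer of $f-v^\psi$. $\square$

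**Proof of Theorem 4.1.** The choice $y=x$ shows that $u_r\ge R$, and $u_r(\psi(x))\ge u_r(x)$. Apply both parts of Lemma A.1 with $f=u_r$ and $e=0$, and use $v^\psi\le v$. $\square$

**Proof of Lemma 5.2.** We verify both parts of Lemma A.1 for $f=v_w$ and $e=O(\beta/r+r/L)$.

Staying shows that $v_w\ge R$, so $v_w$ is nondecreasing along optimal trajectories. The trajectory from $x$ to $\psi(x)$ has weight $t\in[r-2\beta,r-\beta]$. Each of its states $y$ therefore has $d(x,y)\le T(x,y)\le r$. Thus
$$v_w(x)\le(1-\gamma^t)(R(x)+r/L)+\gamma^tv_w(\psi(x)),$$
and (1) gives the hypotheses of (b).

Now let $T(x,y)\le r$. Pad a $w$-shortest path from $x$ to $y$ with stays so that its weight $t$ lies in $[r,r+\beta]$. It splits into two parts of weight at most $r$, so it remains within graph distance $O(r)$ of $x$. Thus
$$v_w(x)\ge(1-\gamma^t)(R(x)-O(r/L))+\gamma^tv_w(y),$$
and (1) gives the hypothesis of (a). $\square$

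### A.2. Action-Dependent Discounts

Fix an integer $Q\ge C\log n$, with $C$ large. A **track** is a directed simple path such that, for any vertices $u_0,\dots,u_m$ in order along it,
$$\sum_{i=1}^mT(u_{i-1},u_i)\le(1+1/Q)\,T(u_0,u_m)+mQ^2,\tag{3}$$
$$\#\{\text{edges between }u_0\text{ and }u_m\}\le2T(u_0,u_m)+Q^2\le2\tau d(u_0,u_m)+Q^2.\tag{4}$$
Subpaths of tracks are tracks.

**Lemma A.2.** *There is a track from any $x$ to any $y$.*

*Proof.* Run $\pi_y$ from $x$, and let $\theta$ be the hitting time. With probability at least $1/2$ we have $\theta\le N:=\lceil2\tau n\rceil$.

For $i<j\le N$, put $z=(j-i)/(3Q)+Q^2/3$, so that $z^2\ge4Q(j-i)/9$. Apply Lemma 4.2 from time $i$, and apply Azuma–Hoeffding to the martingale $T(X_{t\wedge\theta},y)+t\wedge\theta$. Outside an event of probability at most $N^2(n+1)e^{-2Q/(9\tau^2)}<1/2$, all $i<j\le\min(\theta,N)$ satisfy
$$j-i-z\le T(X_i,y)-T(X_j,y)\le T(X_i,X_j)\le j-i+z.$$

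Choose such a trajectory with $\theta\le N$ and erase its loops. The remaining vertices carry increasing times. If $t$ is the time between $u_0$ and $u_m$, then
$$t\le\frac{T(u_0,u_m)+Q^2/3}{1-1/(3Q)},$$
which gives (4). The sum in (3) is at most $(1+1/(3Q))t+mQ^2/3$, which gives (3). $\square$

**Lemma A.3.** *Let $Q\ge CK\log n$ and $\sigma=Q^{26}$. Suppose a family of tracks is colored with $K$ colors, and distinct tracks of one color are more than $\sigma$ apart. Then there are weights $0<w\le\sigma$ such that:*

*(a) $d_w\ge T-\sigma$;*

*(b) $d_w=O(d+\sigma)$;*

*(c) $d_w(x,y)\le(1+O(K/Q))\,T(x,y)+O(\sigma/Q)$ if a track of the family runs from $x$ to $y$.*

*Proof.* Put $s=Q^3$, $D=Q^7$ and $\ell=Q^{15}$. For a collection $F$ of tracks, let $c_F(x,y)$ be the least cost of going from $x$ to $y$ by the following moves.

- A *step* along an edge costs $D$ if one of its endpoints lies on a member of $F$, and $\tau$ otherwise.
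- A *forward ride* from $u$ to $u'$ along a member costs $T(u,u')+D$.
- A *backward ride* over $m$ edges of a member costs $\tau m+D$.

We first thin the family while controlling this cost, and then realize the cost by weights.

**Step 1: Pruning.** Process the tracks in increasing color, scanning each from its first vertex. At the current vertex $a$, look for a later vertex $b$ with $d(a,b)\ge\ell$, together with a track of smaller color that has kept vertices $a'$ before $b'$ with $d(a,a'),d(b,b')\le2D$. If these exist, *jump* to $b$, discarding $a$ and the vertices strictly between $a$ and $b$. Otherwise keep $a$ and advance one vertex. Let $F$ consist of the maximal kept subpaths.

We claim that if the scan of a track of color $j$ visits $x$ and later $y$, then
$$c_F(x,y)\le\lambda_jT(x,y)+5D,\qquad\text{where }\lambda_j=1+O(j/Q)\le2.\tag{5}$$

Use induction on $j$, with $\lambda_0=1$. Between $x$ and $y$ the scan makes $m$ jumps and at most $m+1$ stretches of single advances. A stretch from $a$ to $b$ costs at most $T(a,b)+3D$, using one ride and one step. A jump from $a$ to $b$ costs at most $\lambda_{j-1}T(a,b)+O(D^2)$: step to $a'$, use (5) to reach $b'$, and step to $b$. By (3), the total is at most
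$$(1+1/Q)\lambda_{j-1}T(x,y)+5D+O(mD^2).$$
By (4), $m\le3T(x,y)/\ell$. Since $D^2/\ell=1/Q$, we may take $\lambda_j=\lambda_{j-1}+O(1/Q)$. This proves (5).

We also claim that
$$c_F=O(d+\ell).\tag{6}$$
It suffices to traverse a shortest path with at most $\ell$ edges at cost $O(\ell)$. Such a path meets at most $K$ tracks. On each track, consecutive members of $F$ are at least $\ell$ edges apart, so by (4) the path meets $O(K)$ members.

Follow the path, and on meeting a member, ride it to its last vertex on the path. A ride that bypasses $m$ edges costs $O(m+D)$ by (4). There are $O(K)$ rides and $O(K)$ steps of cost $D$. The total is $O(\ell+KD)=O(\ell)$.

**Step 2: Removing triple meetings.** For three distinct tracks, let $\Gamma$ be the set of vertices within distance $D$ of a kept vertex of each. If $\Gamma$ is nonempty, the three colors are distinct.

We have $\operatorname{diam}\Gamma<\ell+2D$. Otherwise, take two points of $\Gamma$ at least that far apart. Two of the three tracks pass these points in the same order. The one of larger color would then have jumped at a vertex that it kept.

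Call the $\ell$-neighborhood of $\Gamma$ a *window*. Its diameter is at most $4\ell$. On each track, discard all vertices that are within $\ell$ edges along the track of a vertex lying in some $\Gamma$. Every vertex discarded in this way lies in a window. Call the maximal remaining subpaths **strands**, and let $F'$ be their collection.

Two strands of one track are at least $\ell$ edges apart along it. By (4), they are more than $2D$ apart in the graph. No strand vertex lies in any $\Gamma$. Hence:
$$\text{the ball of radius }D\text{ about a strand vertex meets at most two strands.}\tag{7}$$

We claim that
$$c_{F'}\le(1+O(1/Q))\,c_F+O(\sigma/Q).\tag{8}$$
By (4), an $F$-route of cost $q$ is a walk with at most $2q$ edges. Consider any $\sigma/2$ consecutive edges of it. The tracks defining the windows that these edges meet are pairwise within $\sigma$, so there are at most $K$ such tracks. The whole walk therefore meets $N\le K^3(1+4q/\sigma)$ windows.

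Scan the walk. On reaching a window, go to the walk's last vertex in that window by a shortest path. Pay for this path, and for the edges just before and after it, as steps. Each window is handled at most once, at cost $O(\ell D)$.

The surviving parts of rides avoid all windows and so lie on strands. The rides that were cut have $O(N)$ surviving parts in total. By (3), the new cost is at most $(1+1/Q)q+O(N\ell D)$. Since $K^3\ell D\le\sigma/Q$, this proves (8).

**Step 3: Sharing segments.** Order the strands arbitrarily. We modify each strand $g$ into a walk $g^*$ by scanning it. A vertex that lies on no earlier strand is left in place.

Suppose the current vertex $a$ lies on an earlier, unmodified strand $h$. Let $I$ be the interval of vertices within $s$ edges of $a$ along $h$, and let $b$ be the last vertex of $g$ in $I$. Replace the part of $g$ from $a$ to $b$ by the part of $h$ between them, and resume after $b$. Call the inserted path a *shared segment with start $a$*. It may be a single vertex.

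By (4), the replaced part has $O(s)$ edges. By (7), no third strand comes within $D$ of $a$. We draw three conclusions.

*(i) Shared segments are pairwise disjoint, and their starts are at least $cs$ apart.* For different pairs of strands this follows from (7). For the same pair, both ends of the later segment lie outside the earlier interval $I$. They are at most $s$ edges apart on $h$, so they lie on the same side of $I$. The two starts are more than $s$ edges apart on $h$, and (4) applies.

*(ii) A segment that $g$ takes from $h$ is also a subpath of $h^*$.* A modification of $h$ there would require a third strand within $O(s)$.

*(iii) Each $g^*$ is a simple path, and two modified strands meet only in the segments they share.* Indeed, $g^*$ consists of disjoint segments of earlier strands, together with vertices of $g$ that lie on no earlier strand. So it is simple, and a common vertex of two modified strands lies in some shared segment. By (7), no third modified strand meets that segment.

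Call the ends of strands and of shared segments *junctions*. They cut the modified strands into paths. Add junctions to cut each such path with more than $2s$ edges into pieces with between $s$ and $2s$ edges. Call the resulting paths *links*. Each link has at most $2s$ edges, and its interior vertices lie on no other link.

Every junction on $g^*$ is a vertex of $g$, and the junctions occur in the same order on both. Consecutive junctions are $O(s)$ edges apart on $g$. By (i), any $m$ consecutive edges of $g$ contain $O(1+m/s)$ of them.

**Step 4: Pricing.** On a link with ends $a,b$ and $m$ edges, give each edge weight $T(a,b)/m$ toward $b$ and $T(b,a)/m$ toward $a$. An edge on no link is a *toll edge* if it touches the interior of a link. Give toll edges weight $5\tau s$, and all remaining edges weight $\tau$. Every weight is at most $5\tau s\le D$.

To prove (a), split a simple path into edges on no link and maximal runs along single links. A complete traversal of a link has weight equal to $T$ between its ends. An edge on no link has weight at least $\tau$, which bounds $T$ between its ends.

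A partial traversal has $T\le2\tau s$ between its ends. One of those ends is interior to the link, so it adjoins a toll edge or an end of the path. Each toll edge pays for itself and for two partial traversals. The triangle inequality now gives $T\le d_w+4\tau s$.

Next we show that
$$d_w\le(1+O(1/Q))\,c_{F'}.\tag{9}$$
The weight of a step is at most its cost. A ride on $g$ that contains no junction of $g^*$ has $O(s)$ edges and weight $O(s^2)\le D$. For any other ride, go to its first such junction, follow $g^*$ to its last, and then finish the ride. The two end portions have weight $O(s^2)$.

For a forward ride from $a$ to $b$, (3) and (4) bound the weight of the middle portion by
$$(1+1/Q)T(a,b)+Q^2\,O\big(1+T(a,b)/s\big)=(1+O(1/Q))T(a,b)+O(Q^2).$$
For a backward ride over $m$ edges, the middle portion has weight at most $\tau m$. Since $O(s^2)\le D$, this proves (9).

Parts (b) and (c) follow by combining (8) and (9) with (6) and (5), respectively. $\square$

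**Proof of Theorem 5.3.** Set
$$M=n^{1/k},\quad K=k\lfloor M^2\rfloor,\quad\Lambda=Ck/\delta,\quad Q=\lceil CK\Lambda\log n\rceil,\quad\sigma_i=Q^{26}\Lambda^i,\quad\rho_i=11\tau\sigma_i.$$

*Hubs.* Let $Z_0=S$. Call $z\in Z_i$ *dense* if more than $M$ points of $Z_i$ lie within distance $\rho_i$ of it, and *sparse* otherwise. Let $Z_{i+1}$ be a maximal set of dense points with pairwise distances greater than $2\rho_i$. Every dense point is within $2\rho_i$ of $Z_{i+1}$. If $Z_{i+1}$ is nonempty, then $|Z_{i+1}|<|Z_i|/M$. Hence $Z_k=\emptyset$.

*Tracks.* At each level $i<k$, choose one track from each sparse $z\in Z_i$ to each other point of $Z_i$ within distance $2\sigma_i$. By (4), it has at most $5\tau\sigma_i$ edges.

Any level-$i$ track that comes within $\sigma_0$ of a level-$i$ track starting at $z$ has both ends within $\rho_i$ of $z$. There are at most $\lfloor M^2\rfloor$ such tracks, counting the given one. Greedy coloring, with separate colors for each level, therefore uses at most $K$ colors. Let $w$ be given by Lemma A.3.

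*Chains.* For $q\ge\sigma_0$, any $x$ and $y$ are joined by a chain $x=x_0,\dots,x_m=y$ with $T(x_j,x_{j+1})\le q$ and
$$m\le(1+O(1/\Lambda))\,T(x,y)/q+2.\tag{10}$$
To see this, cut a track from $x$ to $y$ greedily. All legs but the last have $T>q-\tau$, and (3) gives (10).

*Induction.* Let $\mu_i=(1+C_1/\Lambda)^{i+1}$ for a suitable constant $C_1$. We claim that for $i<k$,
$$T(x,y)\le\sigma_i\quad\Longrightarrow\quad d(x,Z_{i+1})\le3\rho_i\ \text{ or }\ d_w(x,y)\le\mu_i\sigma_i.\tag{11}$$

Let $i=0$ and $x\ne y$. If $x$ is dense, the first alternative holds. Otherwise a chosen track runs from $x$ to $y$, and Lemma A.3(c) gives the second.

Let $i\ge1$, and take a chain with $q=\sigma_{i-1}$. It has $m\le\Lambda+O(1)$ legs. Mark a leg if it starts within $3\rho_{i-1}$ of $Z_i$. By induction, each unmarked leg has $d_w\le\mu_{i-1}q$. If no leg is marked, we are done.

Otherwise, let the first marked leg start at $x_a$ and the last marked leg end at $x_b$. Choose $z,z'\in Z_i$ within $O(q)$ of $x_a$ and $x_b$, respectively. Both $d(x,z)$ and $d(z,z')$ are at most $(\Lambda+O(1))q\le2\sigma_i$.

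If $z$ is dense, the first alternative of (11) holds. If it is sparse, then either $z=z'$ or a chosen track runs from $z$ to $z'$. Since $T(z,z')\le(b-a)q+O(q)$, parts (b) and (c) of Lemma A.3 give
$$d_w(x_a,x_b)\le(b-a)q+O(q).$$
Hence $d_w(x,y)\le\mu_{i-1}(\Lambda+O(1))q\le\mu_i\sigma_i$. This proves (11).

For $i=k-1$, the first alternative is impossible. Combining (11) with (10) for $q=\sigma_{k-1}$ gives $d_w\le(1+\delta)T+O(\sigma_{k-1})$, provided the constant in $\Lambda$ is large enough. Lemma A.3 supplies the lower bound and the bound on $w$. Finally, $Q=O(M^2\Lambda^2\log n)$, which gives the stated $\beta$. $\square$

**Proof of Theorem 5.1.** We may assume that the claimed bound is small, so $L$ is large and $p\le\log L$. Apply Theorem 5.3 with $k=\lceil208p\rceil$ and
$$\delta=CkL^{-1/(4(k+51))}=O\big(pL^{-1/(1040p)}\big).$$
Then $\beta\le L^{1/2}(\log L)^{52}=O(L^{3/5})$. Take $r=L^{4/5}$. On pairs with $\min(d_w,T)\le r$, we have $|d_w-T|=O(\delta r+\beta)$. Lemma 5.2 gives error $O(\delta+L^{-1/5})$. $\square$

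### A.3. Constant Discounts and Grid Environments

**Proof of Theorem 6.1.** For the first bound, apply Lemma 5.2 with $w=\kappa$, $\beta=\Delta L+\tau$, and $r=L\max\{\Delta^{1/2},(\log n/L)^{1/3}\}$.

For the second, put $a=\mathrm{Err}^{1/2}+L^{-1/3}$. Since $\Delta\le\tau$, we may assume that $a$ is small. Fix $x,y$ with $d=d(x,y)\le L$, and write $T=T(x,y)$. Consider the task
$$\gamma=1-1/L,\qquad R=\big(a-d(\cdot,y)/L\big)_+.$$
In the clean MDP, $a\gamma^{\kappa d}\le v_\kappa(x)\le a\gamma^{\kappa(d-aL)}$. So $v_\kappa(x)=a\gamma^{\kappa d}+O(a^2)$.

In the noisy MDP, follow $\pi_y$ to $y$, and afterwards always move toward $y$ or stay there. The distance to $y$ is then dominated by a reflected walk with negative drift, so its mean is $O(1)$. By Jensen's inequality, $v(x)\ge\gamma^T(a-O(1/L))$.

Conversely, $R(X_t)>0$ requires $T(X_t,y)\le\tau aL$. For $t\le T-2\tau aL$, (2) bounds the probability of this by $e^{-a^2L/(2\tau)}=O(a)$. Hence $v(x)\le a\gamma^{T-2\tau aL}+O(a^2)$.

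Thus $v(x)=a\gamma^T+O(a^2)$, and so $|\gamma^T-\gamma^{\kappa d}|=O(a)$. Both exponents lie in $[0,\tau L]$, which gives $|T-\kappa d|=O(aL)$. $\square$

**Proof of Proposition 8.1.** It suffices to show $T=\kappa d+O(\sqrt d)$. Lemma 5.2 then applies with $r=(L^2\log n)^{1/3}$ and $\beta=O(\sqrt r)$.

*Periodic grid.* Lift a trajectory of $\pi_y$ to $\mathbb Z^2$. Its displacement is the sum of the controlled moves and a martingale of noise moves. The expected number of controlled moves is at most $(1-\epsilon)T$. The stopped martingale has expected $\ell_1$ norm at most $\sqrt{2T}$. Hence $d\le(1-\epsilon)T+\sqrt{2\tau d}$.

Conversely, suppose a shortest path has $d_1$ horizontal and $d_2$ vertical moves. Attempt the corresponding directions $\lceil d_1/(1-\epsilon)\rceil$ and $\lceil d_2/(1-\epsilon)\rceil$ times. The expected remaining distance is $O(\sqrt d)$, and covering it takes expected time $O(\sqrt d)$.

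*Hallway.* The graph is a tree, which we root at the target. Under the policy that moves toward the root, let $t(x)$ be the expected time from $x$ to its parent. Then
$$(1-3\epsilon/4)\,t(x)=1+\frac\epsilon4\sum_{z\text{ child of }x}t(z).$$
The resulting hitting times increase away from the root, and the noise does not depend on the action. The policy is therefore greedy for its own hitting times, and hence optimal.

With $\varphi=\epsilon/(4-3\epsilon)$, the solution is
$$t(x)=(1-3\epsilon/4)^{-1}\sum_{z\text{ in the subtree of }x}\varphi^{d(x,z)}.$$
Sum this along a path of length $d$. In the resulting double sum, each corridor cell passed contributes $1/(1-\varphi)$ and each alcove passed contributes $\varphi/(1-\varphi)$. The end corrections are geometric series with total $O(1)$. Since $(1-3\epsilon/4)(1-\varphi)=1-\epsilon$,
$$T=\frac{1+\varphi/2}{1-\epsilon}\,d+O(1)=\kappa d+O(1).\qquad\square$$

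### A.4. The Lower Bound

**Proof of Theorem 7.1.** Put $m=\lceil(L/k)^{2/3}\rceil$ and $r=km$. Both $m^{-1/2}$ and $r/L$ are $\Theta((k/L)^{1/3})$.

**The environment.** A *board* has vertices $(i,j)$ for $0\le i\le2m$. We require $|j|\le i$ when $i\le m$, and $i-m\le|j|\le m$ when $i>m$. Edges join $(i,j)$ to $(i+1,j')$ when $|j-j'|\le1$. The entrance is $(0,0)$ and the two exits are $(2m,\pm m)$.

A *block* is a complete binary tree of boards with $k$ generations, each exit being the entrance of a child. From each of the $2^k$ final exits, a path of $r$ edges leads to a common last vertex. We call the interiors of these paths *tails*.

Join $\lceil L/(3r)\rceil$ blocks in series, starting at $x_0$. Then $2^k\le n\le2^kL^{O(1)}$, so $\log n=\Theta(k)$. Every edge joins consecutive values of the *level* $h=d(x_0,\cdot)$.

Noise affects only forward actions in rows $i<m$ of a board. It deflects the *straight* action, aimed at $(i+1,j)$, to $(i+1,j\pm1)$ with a uniform sign. It turns a *diagonal* action into a stay.

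**Two rewards.** Let $R_0=\frac12+\min(h,L)/(2L)$. The noisy agent can gain a level at each of the first $L$ steps, and this is optimal. Call the resulting value $v^*$.

Fix a noise-free model, and take its trajectory from $x_0$ under an optimal stationary policy for $R_0$. For a weighted clean MDP, let $U$ be the set of visited states. They form a simple path from $x_0$, which meets at most three tails per block. For a deterministic MDP with discount at most $\gamma$, let $U$ consist of the first $L^2$ states. In both cases, $U$ meets at most $L^2$ tails per block.

Let $R_1=R_0-\min(d(\cdot,U),L)/(2L)$. Both rewards give $L$-slow tasks. Passing from $R_0$ to $R_1$ lowers the model's value at $x_0$ by at most $e^{-L}$. It therefore suffices to show that, for $R_1$, every noisy policy has value at most $v^*-c(k/L)^{1/3}$.

**Accounting for delay.** Let $t_0=\lfloor L/2\rfloor$, and define the lag $A=t_0-h(X_{t_0})$. Call a step *regular* if it reaches a new highest level by an action that is not diagonal in the above sense. Let $J$ count the irregular steps before time $t_0$.

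At most $A$ steps fail to advance. At most $A$ steps advance without reaching a new highest level. Each diagonal attempt fails with probability $\epsilon$. Hence $\mathbb EJ=O(\mathbb EA)$.

The lag $t-h(X_t)$ never decreases, and $(1-\gamma)\gamma^t\ge c/L$ for $t\le L$. The policy's shortfall from $v^*$ is therefore at least $c\,\mathbb EY$, where
$$Y=\frac{A+J}L+\frac1{L^2}\sum_{t\le t_0}\min\big(d(X_t,U),L\big).$$

**The cost of choosing a branch.** For each level, draw in advance an independent $\xi\in\{-1,0,1\}$, with $\Pr[\xi=1]=\Pr[\xi=-1]=\epsilon/2$. Use it as the deflection when a straight action is taken from that level while it is the highest level so far. Each $\xi$ is used at most once, so this realizes the correct dynamics. For a board $B$, let $\Xi_B$ be the sum of $\xi$ over its first $m$ levels.

Suppose the agent first completes a block through a given tail. Let $B$ be one of the $k$ boards on the branch to that tail, and let $\varsigma_B\in\{\pm1\}$ be the sign of its exit. Until the block is completed, the agent can re-enter $B$ only at the vertex where it left. Its steps along the edges of $B$ thus form a walk. This walk visits some $(m,j)$ with $\varsigma_Bj\ge0$.

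Suppose the walk has $J_B$ irregular steps up to that visit. Then it has at most $m+2J_B$ steps, and at least $m-J_B$ of them contribute distinct terms of $\Xi_B$ to $j$. So $|j-\Xi_B|\le4J_B$, which gives
$$J_B\ge\tfrac14(-\varsigma_B\Xi_B)_+.$$

For a fixed tail, these $k$ lower bounds are independent. Each exceeds $c\sqrt m$ with probability at least $c$, by symmetry and the Paley–Zygmund inequality. By a Chernoff bound, their sum is at least $ck\sqrt m$ except with probability $e^{-ck}$.

Call a block *good* if this holds for all of its tails that meet $U$. Since $k\ge C\log L$, a union bound shows that each block is good with probability at least $1/2$.

**Conclusion.** Consider the first $N=\lfloor L/(15r)\rfloor$ blocks. Either $A\ge L/4$, and then $Y\ge1/4$, or all $N$ blocks are completed by time $t_0$.

In the second case, consider a good block among them. If it is completed through a tail that meets $U$, it contributes at least $ck\sqrt m$ to $J$. Otherwise the agent traverses a tail that avoids $U$, which contributes at least $cr^2$ to the sum in $Y$. The expected number of good blocks is at least $N/2$, so
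$$\mathbb EY\ge cN\min\Big\{\frac{k\sqrt m}L,\frac{r^2}{L^2}\Big\}\ge c\min\Big\{\frac1{\sqrt m},\frac rL\Big\}\ge c\,(k/L)^{1/3}.\qquad\square$$
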